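# Global Convergence of Nested Low-Rank Approximation for Quantum Excited States

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested low-rank approximation (NestedLoRA) computes the $K$ lowest states of a Hamiltonian without orthogonality constraints. Jeong, Ryu, Yun and Wornell proved that its global minimizers recover these states when they lie below the essential spectrum. Their theorem does not say whether training reaches a minimizer, and the nested update is not a gradient field. We prove global convergence, with rates, for the nested flow in function space. A log-determinant identity bounds the total error along a trajectory by the logarithm of the inverse initial overlap. It yields an $O(1/t)$ rate, of optimal order, with no dependence on spectral gaps and no explicit dependence on $K$. From a random start the objective tends to its infimum even if fewer than $K$ bound states exist. Under the hypothesis of Jeong et al., we find the exact basin of the ordered eigenstates and prove exponential convergence, degenerate levels included. The basin is the same for their shifted update, and for a splitting scheme with any step size.

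## 1 Introduction

Variational Monte Carlo (VMC) for excited states must keep $K$ trial functions apart while lowering their energies. Penalty methods do this with weights tuned to the energy gaps. Natural excited states VMC (NES-VMC) [5] uses a determinant of the trial functions, at a cost of $K^2$ Laplacians per step. NestedLoRA-VMC [1] instead trains on the low-rank approximation (LoRA) objective of [2], which needs $K$ Laplacians and no tuned penalty.

The guarantee behind this method is static. Theorem D.1 of [1] identifies the global minimizers of the objective, and its corollary orders the states provided that each one already minimizes its own nested objective. In training all states move at once, and a step that improves one objective can worsen the next. For matrices, Gao, Li and Lu [4] prove convergence of a nested iteration from almost every start in a bounded region, and remark that they do not expect a provable global rate. Their finite-dimensional argument does not apply to a molecular Hamiltonian, which is unbounded and has continuous spectrum.

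**Contributions.** We strengthen the global optimality theorem of [1] to a global convergence theorem. The main tool is a dissipation identity for the nested flow (Theorem 3.1). It gives a gap-free rate at finite time and removes the hypothesis on the essential spectrum (Theorem 3.2). With that hypothesis, we give a necessary and sufficient condition on the start for convergence to ordered eigenstates (Theorem 3.3). The same condition governs the shifted update implemented in [1] (Theorem 3.4) and a discrete scheme (Theorem 3.5). Like the theorem of [1], our results concern unrestricted trial functions and exact expectations.

**Organization.** Section 2 defines the flow and reviews earlier guarantees. Section 3 states the results, Section 4 tests their sharpness, and Section 5 discusses limitations. The appendix contains all proofs.

## 2 Preliminaries

Let $T$ be self-adjoint and bounded above on a real separable Hilbert space $\mathscr H$ of dimension at least $K$. For a molecule, $T$ is minus the Hamiltonian. Its min–max values are
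$$
\mu_j=\sup_{\mathcal V\subset\operatorname{dom}T,\ \dim\mathcal V=j}\ \min_{\psi\in\mathcal V,\ \|\psi\|=1}\langle\psi,T\psi\rangle .
$$
Throughout we assume $\mu_K>0$, which can be arranged by adding a constant to $T$. Write $\mu=(\mu_1,\dots,\mu_K)$, $\Sigma_k=\mu_1+\dots+\mu_k$ and $\kappa=\mu_1/\mu_K$.

The further hypothesis of [1], which we impose only where stated, is
$$
\mu_K>\sup\sigma_{\rm ess}(T).\tag{H}
$$
Under (H), fix $\gamma>0$ such that the spectrum of $T$ misses $(\mu_k-\gamma,\mu_k)$ for every $k\le K$. Repeated eigenvalues are allowed, including $\mu_K=\mu_{K+1}$.

### 2.1 The objective and the nested flow

Take unit vectors $q_1,\dots,q_K\in\operatorname{dom}T$ and scales $\lambda_k\ge0$, and put $S_{\ell k}=\langle q_\ell,q_k\rangle$. The order-$k$ LoRA objective is
$$
J_k=-2\sum_{j\le k}\lambda_j\langle q_j,Tq_j\rangle+\sum_{i,j\le k}\lambda_i\lambda_jS_{ij}^2=\sum_{j\le k}(\lambda_j^2-2\lambda_jm_j),\tag{1}
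$$
where $m_k=\langle q_k,Tq_k\rangle-\sum_{\ell<k}\lambda_\ell S_{\ell k}^2$. Let $J_k^\star=-\sum_{j\le k}\mu_j^2$, and omit the subscript when $k=K$. We measure progress by
$$
\mathcal E=(J-J^\star)+|\lambda-\mu|^2 .
$$
Both terms are nonnegative, and $\inf J=J^\star$ (Appendix A.1).

Let $P_k$ be the orthogonal projection onto $q_k$. The *nested flow* is
$$
\dot q_k=(I-P_k)\Bigl(Tq_k-\sum_{\ell<k}w_{k\ell}S_{\ell k}q_\ell\Bigr),\tag{2}
$$
with $w_{k\ell}=\lambda_\ell$ unless stated otherwise. This is the continuous-time form of the per-state natural-gradient update of [1] for an unrestricted ansatz. The scales follow one of two rules.

- **Analytic rule:** $\lambda_k=(m_k)_+$. This is the triangular solve of [1], with the constraint $\lambda_k\ge0$ of its theorem.
- **Gradient rule:** $\dot\lambda_k=2\lambda_k(m_k-\lambda_k)$ with $\lambda_k(0)>0$. Then $f_k=\sqrt{\lambda_k}\,q_k$ solves $\dot f_k=Tf_k-\sum_{\ell\le k}\langle f_\ell,f_k\rangle f_\ell$, the flow underlying [2, 3, 4].

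A solution is a $C^1$ curve of unit vectors in $\operatorname{dom}T$ with each $Tq_k$ continuous. Initial vectors are always linearly independent.

### 2.2 Prior works on optimality and convergence

**(1) Variational characterizations.** Under (H), Jeong et al. [1] show that $\min J=J^\star$, and that every minimizer satisfies $\sum_k\lambda_kP_k=\sum_k\mu_k|\varphi_k\rangle\langle\varphi_k|$ for orthonormal eigenfunctions $T\varphi_k=\mu_k\varphi_k$. This extends [2] to operators with continuous spectrum.

**(2) Nested dynamics for matrices.** Gao, Li and Lu prove local linear convergence [3] and almost-everywhere convergence [4] for the explicit Euler discretization of the gradient rule. For a positive definite matrix, the substitution $f_k=T^{1/2}x_k$ turns that flow into the averaged form of Sanger's rule [9]. Jedra and Shah [13] analyze gradient descent for singular vectors computed one at a time.

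**(3) Other eigenvector flows.** Yan, Helmke and Moore [8] find the basin of Oja's subspace flow. Wang and Zhou [7] prove exponential convergence to an eigenspace for a related flow with an operator of compact resolvent. For Oja's ordered flow on orthonormal frames with simple spectrum, Liu and Liu [6] describe the stable manifolds by minors of the initial matrix and obtain exponential rates.

We borrow three ideas. The first is the reduction to the QR flow by Gram–Schmidt factorization [10, 6]. The second is the use of an overlap determinant to measure progress [11]. The third is the gap-free analysis of the power method [12]. The new ingredient is an identity that ties the determinants to the LoRA objective and controls the nonorthogonal part of the motion.

## 3 Main results: global convergence of sequential nesting

**Table 1.** Guarantees for nested low-rank approximation.

| | Jeong et al. [1] | Gao, Li and Lu [3, 4] | This paper |
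|---|---|---|---|
| Operator | Bounded above, with (H) | Matrix | Bounded above |
| Object | Global minimizers | Explicit iteration | Flow; splitting scheme |
| Successful starts | Not addressed | Almost all in a bounded region | Exact criterion under (H) |
| Global rate | None | None | Gap-free $O(1/t)$; exponential for the flow under (H) |

### 3.1 A dissipation identity

Let $\Phi_k=q_1\wedge\dots\wedge q_k$, normalized so that $\|\Phi_k\|^2=\det[S_{ij}]_{i,j\le k}\le1$. Let $T^{(k)}$ be the generator of $\bigwedge^ke^{tT}$ on $\bigwedge^k\mathscr H$. These are the determinant ansatz and, up to sign, the extended Hamiltonian of NES-VMC.

Along (2), $\Phi_k(t)$ is a positive multiple of $e^{tT^{(k)}}\Phi_k(0)$ (Lemma A.2). Nesting thus carries out the imaginary-time evolution of NES-VMC for every $k\le K$ at once. The remaining danger is that the multiple tends to zero, so that the states collapse onto each other.

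Let $\Pi_k$ project onto $\ker(T^{(k)}-\Sigma_k)$, and define
$$
Z_k(t)=\bigl\|e^{t(T^{(k)}-\Sigma_k)}\Phi_k(0)\bigr\|^2,\qquad p_k=\|\Pi_k\Phi_k(0)\|^2,\qquad p=\min_{k\le K}p_k .
$$
Then $Z_k(t)$ decreases to $p_k$. If $\mu_k>\mu_{k+1}$, then $p_k$ is simply the square of $\det[\langle\varphi_i,q_j(0)\rangle]_{i,j\le k}$.

Put $\beta_k=\mu_k-\mu_{k+1}$ for $k<K$ and $\beta_K=\mu_K$, so that $\sum_{k\ge j}\beta_k=\mu_j$. With $h(x)=x-1-\log x$, let $B=\sum_k\mu_kh(\lambda_k/\mu_k)$ under the gradient rule and $B=0$ under the analytic rule. Define the nonnegative quantities
$$
Y(t)=B(t)+\sum_k\beta_k\log\frac1{\|\Phi_k(t)\|^2},\qquad G(t)=B(0)+\sum_k\beta_k\log\frac1{Z_k(t)} .
$$
The function $G$ is determined by $T$ and the start, and
$$
G(t)\le G(\infty)\le B(0)+\mu_1\log(1/p).
$$

**Theorem 3.1 (Dissipation).** *Under either rule, the flow (2) has a unique solution on $[0,\infty)$, and*
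$$
\int_0^t\mathcal E(s)\,ds+Y(t)\le G(t)\qquad\text{for all }t\ge0.\tag{3}
$$
*Equality holds under the gradient rule, and under the analytic rule as long as all $m_k\ge0$.*

### 3.2 A gap-free rate

**Theorem 3.2 (Global rate).** *Under either rule, every $t>0$ with $G(t)\le\mu_K^2t/128$ satisfies*
$$
\mathcal E(t)\le533\,\kappa\,G'(t/2)+66\,\mu_1G(t)\,e^{-\mu_Kt/8}\le1300\,\kappa\,\frac{G(t)}t .\tag{4}
$$

1. *If $G(\infty)<\infty$, then $Y(t)\to0$. In the equality case of (3), therefore, $\int_0^\infty\mathcal E=G(\infty)$.*
2. *Let $q_k(0)=\xi_k/\|\xi_k\|$, where the $\xi_k$ are independent random elements of $\operatorname{dom}T$ with $\mathbb P(\langle v,\xi_k\rangle=0)=0$ for every $v\ne0$. Then almost surely $G(t)/t\to0$, so $J(t)\to\inf J$ and $\lambda(t)\to\mu$.*

Neither theorem assumes (H). For the analytic rule and $p>0$, the bound reads
$$
J(t)-J^\star+|\lambda(t)-\mu|^2\le\frac{1300\,\kappa\mu_1\log(1/p)}t\qquad\text{for }t>\frac{128\,\kappa\log(1/p)}{\mu_K}.
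$$
The number of states enters only through $p$ and $\mu_K$. The energies reported in [1] give $\kappa<1.02$ for every atom from Li to Ne.

### 3.3 The exact basin of the ordered eigenstates

**Theorem 3.3 (Basin and exponential convergence).** *Assume (H). Under either rule, the following are equivalent:*

- *(i) $p_k>0$ for every $k\le K$;*
- *(ii) $\lambda_k(t)\to\mu_k$ and $q_k(t)\to\varphi_k$ for every $k\le K$, for some orthonormal $\varphi_k$ with $T\varphi_k=\mu_k\varphi_k$;*
- *(iii) $J_k(t)\to J_k^\star$ for every $k\le K$.*

*They hold almost surely for the random start of Theorem 3.2. When they hold, the first term of (4) obeys*
$$
G'(t/2)\le\frac{2\gamma\mu_1}p\,e^{-\gamma t}\qquad\text{for }t\ge1/\gamma,
$$
*and $\|q_k(t)-\varphi_k\|=O(e^{-\rho t})$ for every $\rho<\min(\gamma,\mu_k)$. If instead $p_k=0$, then $J_k(t)-J_k^\star\ge\mu_k\min(\gamma,\mu_k)$ for all $t$.*

### 3.4 Per-state operator shifts

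The implementation in [1, Section 3.3.3 and Appendix G.1] uses different overlap weights. With exact expectations, its quantities are
$$
\lambda_k=m_k,\qquad u_k=1-\sum_{\ell<k}u_\ell S_{\ell k}^2,\qquad\sigma_k=\|(I-P_k)Tq_k\|,
$$
where $\lambda_k$ may now be negative. For constants $c,b,w_0\ge0$, we define the *shifted rule* by
$$
w_{k\ell}=\max\bigl\{\lambda_\ell+(-\lambda_k+c\sigma_k+b)u_\ell,\ w_0\bigr\}.
$$
The choice in [1] is $c=5$, $b=0$ and $w_0=1$ mHa.

**Theorem 3.4 (Shifted rule).** *Assume (H). Under the shifted rule, (2) has a unique global solution, and (i) and (ii) of Theorem 3.3 are equivalent. If they hold and $b>0$, then $\|q_k(t)-\varphi_k\|=O(e^{-\rho t})$ for every $\rho<\min(\gamma,b)$.*

For $b=0$ the error can decay as slowly as $1/t$ (Section 4). Any constant margin $b>0$ restores an exponential rate.

### 3.5 Discrete time with any step size

Fix $\eta>0$. One step of the *splitting scheme* computes, for $k=1,\dots,K$,
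$$
v_k=e^{\eta T}e^{-\eta\lambda_1P_1}\cdots e^{-\eta\lambda_{k-1}P_{k-1}}q_k,\qquad\lambda_k=\eta^{-1}(\log\|v_k\|)_+ ,
$$
and then replaces every $q_k$ by $v_k/\|v_k\|$. To first order in $\eta$ this is (2) with the analytic rule. It applies $e^{\eta T}$ once per state, and the other factors need only the overlaps.

Put
$$
\chi(x)=\frac{e^{2\eta x}-1-2\eta x}{2\eta^2},\qquad\mathcal E_\eta=\sum_k\bigl(\chi(\mu_k)-\chi(\lambda_k)\bigr)+|\lambda-\mu|^2 .
$$
Since $\chi(x)\to x^2$ as $\eta\to0$, and $J=-\sum_k\lambda_k^2$ under the analytic rule, $\mathcal E_\eta$ is the discrete form of $\mathcal E$. Form weights $\beta_k^\eta\ge0$ from the numbers $\chi'(\mu_k)/2$ as the $\beta_k$ were formed from the $\mu_k$.

**Theorem 3.5 (Splitting scheme).** *For every $\eta>0$, each step has $\mathcal E_\eta\ge|\lambda-\mu|^2$, and*
$$
\eta\sum_{i=0}^{n-1}\mathcal E_\eta(i)\le\sum_k\beta_k^\eta\log\frac1{Z_k(n\eta)}\le\frac{e^{2\eta\mu_1}-1}{2\eta}\log\frac1p .
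$$
*Under (H), (i) and (ii) of Theorem 3.3 are equivalent for the iterates.*

Replacing $T$ by $-\eta^{-1}\log(I-\eta T)$ covers the implicit propagator when $\eta\mu_1<1$. Replacing it by $\eta^{-1}\log(I+\eta T)$ covers the explicit propagator when $\eta\|T\|<1$. Both replacements preserve the eigenfunctions and their order.

## 4 Two-level examples

Let $T=\operatorname{diag}(\mu_1,\mu_2)$ on $\mathbb R^2$, with $\mu_1>\mu_2>0$ and $\gamma=\mu_1-\mu_2$.

**The order $1/t$ and the exponent $\gamma$.** Take $K=1$, $p_1=1/2$ and the analytic rule. The angle between $q_1$ and $\varphi_1$ has tangent $e^{-\gamma t}$, and $\mathcal E(t)=2\mu_1\gamma/(1+e^{2\gamma t})$. Given $t_0>1$, choose $\mu_1=1$ and $\gamma=1/t_0$. Then $G(\infty)=\log2$ and $\mathcal E(t_0)=2/((1+e^2)t_0)$. No gap-free bound can therefore be of smaller order than $1/t$.

**The exponent $\mu_k$.** Take $K=2$, $q_1=\varphi_1$ and $q_2=s\varphi_1+\sqrt{1-s^2}\,\varphi_2$ with $0<s<1$. The flow is $\dot s=s(1-s^2)(\gamma-w_{21})$. The analytic rule has $w_{21}=\mu_1$, so $s$ is of exact order $e^{-\mu_2t}$.

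**The shift without a margin.** In the same setting, use the shifted rule with $b=0$, $c>0$ and $w_0\le\gamma$. Here $\lambda_2=\mu_2(1-s^2)$ and $\sigma_2=\gamma s\sqrt{1-s^2}$, so
$$
\frac d{dt}\frac1s=(1-s^2)\bigl(\mu_2s+c\gamma\sqrt{1-s^2}\bigr).
$$
Hence $s\to0$ and $s(t)\sim1/(c\gamma t)$. This quantifies the loss of curvature at exact eigenstates noted in [1, Appendix G.1].

## 5 Conclusion

Under the hypothesis of [1], the nested flow reaches the ordered global minimizers exactly when $K$ initial overlaps are nonzero. Its total error is bounded by a weighted sum of their logarithms, whatever the spectral gaps. Without that hypothesis, the objective still tends to its infimum from a random start.

**Limitations.** We do not treat finite networks, sampling noise, clipping, moving averages or online reordering. For the shifted rule our rates are asymptotic only. The splitting scheme differs from the explicit iteration of [4], for which we prove no rate. The numerical constants in (4) are not optimized.

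## Appendix A. Mathematical preliminaries

Matrix norms and inner products are Frobenius unless marked otherwise.

### A.1 Min–max values and the extended operator

We use the following consequences of the min–max principle [14, Theorem XIII.1].

- The spectral subspace of $T$ for $(\mu_j,\infty)$ has dimension less than $j$.
- For $\epsilon>0$, the spectral subspace for $[\mu_j-\epsilon,\infty)$ has dimension at least $j$.
- The compression of $T$ to a $k$-dimensional subspace of $\operatorname{dom}T$ has decreasing eigenvalues $\omega_j\le\mu_j$.

Let $M$ be the compression to a $k$-dimensional subspace containing $q_1,\dots,q_k$. There $A=\sum_{j\le k}\lambda_jP_j$ is positive semidefinite. As in [1, Lemma D.1],
$$
J_k=\|A-M\|^2-\|M\|^2\ge-\sum_{j\le k}(\omega_j)_+^2\ge J_k^\star .\tag{5}
$$
For $\epsilon>0$, choose successively orthonormal $\zeta_1,\dots,\zeta_K$ with $\zeta_j$ in the spectral subspace for $[\mu_j-\epsilon,\infty)$. Taking $q_j=\zeta_j$ and $\lambda=\mu$ gives $J\le J^\star+2\epsilon\Sigma_K$. Thus $\inf J=J^\star$.

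**Lemma A.1 (Extended operator).** *For $k\le K$ we have $T^{(k)}\le\Sigma_k$. Under (H), the spectrum of $\Sigma_k-T^{(k)}$ lies in $\{0\}\cup[\gamma,\infty)$.*

*Proof.* For a spectral subspace $\mathcal G$ of $T$, the operator $T^{(k)}$ preserves the decomposition $\bigwedge^k\mathscr H=\bigoplus_j\bigwedge^j\mathcal G\otimes\bigwedge^{k-j}\mathcal G^\perp$. Take $\mathcal G$ for $(\mu_K,\infty)$, which is finite-dimensional. On the $j$-th summand, $T^{(k)}\le\Sigma_j+(k-j)\mu_K\le\Sigma_k$.

Under (H), take instead the finite-dimensional subspace for $[\mu_K,\infty)$. Then $T\le\mu_K-\gamma$ on $\mathcal G^\perp$, so $T^{(k)}\le\Sigma_k-\gamma$ on the summands with $j<k$. On $\bigwedge^k\mathcal G$ the eigenvalues are $\mu_{i_1}+\dots+\mu_{i_k}$ with $i_1<\dots<i_k$. Each $\mu_{i_j}$ either equals $\mu_j$ or is at most $\mu_j-\gamma$. ∎

Let $\nu_k$ be the spectral measure of $\Sigma_k-T^{(k)}$ in the vector $\Phi_k(0)$. It lives on $[0,\infty)$ and has mass in $(0,1]$, with
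$$
Z_k(t)=\int e^{-2tx}\,d\nu_k(x),\qquad p_k=\nu_k(\{0\}).
$$
A Laplace transform is log-convex, so $G$ is nonnegative, nondecreasing and concave. Hence $\Delta:=G'$ is nonnegative and nonincreasing, and
$$
\Delta(t)\le G(t)/t .\tag{6}
$$

### A.2 The moving frame

Regard $Q=(q_1,\dots,q_K)$ as a map $\mathbb R^K\to\mathscr H$. Since $e^{tT}$ is injective, Gram–Schmidt gives $e^{tT}Q(0)=E\Gamma$, where $E=(e_1,\dots,e_K)$ is orthonormal and $\Gamma$ is upper triangular with positive diagonal. Both factors are $C^1$, and $TE$ is continuous. Put
$$
M=E^\top TE,\qquad D=\operatorname{diag}(\mu),\qquad N=M-D,\qquad U=\dot\Gamma\Gamma^{-1}.
$$
Then $\dot E=TE-EU$, and differentiating $E^\top E=I$ gives $U+U^\top=2M$. In particular $\frac d{dt}\log\Gamma_{jj}=U_{jj}=M_{jj}$. As $Z_k=e^{-2t\Sigma_k}\prod_{j\le k}\Gamma_{jj}^2$, we obtain
$$
-\frac{Z_k'}{Z_k}=2\sum_{j\le k}(\mu_j-M_{jj}),\qquad\Delta=2\sum_j\mu_j(\mu_j-M_{jj})=-2\langle N,D\rangle .\tag{7}
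$$

**Lemma A.2 (Triangular reduction).** *Under each of the three rules, (2) has a unique global solution. It has the form $Q=ER$, where $R$ is upper triangular with unit columns $r_k$ and diagonal entries $d_k>0$. Moreover,*
$$
\frac d{dt}\log d_k=M_{kk}-r_k^\top Mr_k+\sum_{\ell<k}w_{k\ell}S_{\ell k}^2 .\tag{8}
$$
*In particular, $\Phi_k(t)$ is a positive multiple of $e^{tT^{(k)}}\Phi_k(0)$.*

*Proof.* Equation (2) reads $\dot Q=TQ-QC$, where $C$ is upper triangular with
$$
C_{\ell k}=w_{k\ell}S_{\ell k}\quad(\ell<k),\qquad C_{kk}=\langle q_k,Tq_k\rangle-\sum_{\ell<k}w_{k\ell}S_{\ell k}^2 .
$$
Given a solution, solve $\dot\Theta=C\Theta$ with $\Theta(0)=I$. Then $\Theta$ is upper triangular with positive diagonal, and $\frac d{dt}(Q\Theta)=TQ\Theta$. So $Q\Theta=E\Gamma$, and $Q=ER$ with $R=\Gamma\Theta^{-1}$.

For $Q=ER$, the flow is equivalent to the finite-dimensional equation $\dot R=UR-RC$, coupled to the equation for $\lambda$ under the gradient rule. Its right side is continuous in $t$ and locally Lipschitz in the unknowns, uniformly on bounded time intervals. It preserves upper triangularity. It also preserves unit columns, because $\frac d{dt}|r_k|^2=2C_{kk}(1-|r_k|^2)$. Under the gradient rule the scales stay positive, so $m_k\le\mu_1$ and $\lambda_k\le\max(\lambda_k(0),\mu_1)$. The unknowns are therefore bounded, which gives global existence and uniqueness. The diagonal of $\dot R=UR-RC$ is (8). ∎

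Let $s_k$ be $r_k$ with its diagonal entry set to zero, so that $|s_k|^2=1-d_k^2$. Since $\|\Phi_k\|^2=\prod_{j\le k}d_j^2$,
$$
Y=W+B,\qquad W:=-\sum_k\mu_k\log d_k^2\ge\sum_k\mu_k|s_k|^2 .\tag{9}
$$

**Lemma A.3 (Compressed operator).** *If $\Delta\le2\mu_K^2$, then $M\succeq0$ and $\|N\|^2\le\Delta$.*

*Proof.* Every $-Z_k'/Z_k$ is nonnegative, so (7) gives $2\mu_K(\operatorname{tr}D-\operatorname{tr}M)\le\Delta$. The eigenvalues of $M$ thus satisfy $\omega_j\le\mu_j$ and $\sum_j(\mu_j-\omega_j)\le\mu_K$. Hence $0\le\omega_j\le\mu_j$. By (7) again, $\|N\|^2=\|M\|^2-\|D\|^2+\Delta\le\Delta$. ∎

**Lemma A.4 (Limit of the frame).** *Assume (H) and $p>0$. Then $\Delta(t)\le2\gamma\mu_1e^{-2\gamma t}/p$ for $t\ge1/(2\gamma)$, and $\|N\|=O(e^{-\gamma t})$. There are orthonormal $\varphi_k$ with $T\varphi_k=\mu_k\varphi_k$ and $\|e_k(t)-\varphi_k\|=O(e^{-\gamma t})$.*

*Proof.* For such $t$, the function $xe^{-2tx}$ decreases on $[\gamma,\infty)$. Lemma A.1 gives $-Z_k'\le2\gamma e^{-2\gamma t}$, while $Z_k\ge p$. This bounds $\Delta$, and Lemma A.3 then bounds $N$.

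By Lemma A.1, the unit vector
$$
\Omega_k=e_1\wedge\dots\wedge e_k=Z_k^{-1/2}e^{t(T^{(k)}-\Sigma_k)}\Phi_k(0)
$$
converges to $p_k^{-1/2}\Pi_k\Phi_k(0)$ with error $O(e^{-\gamma t})$. With $\Omega_0=1$, every $v\in\mathscr H$ satisfies $\langle v,e_k\rangle=\langle\Omega_{k-1}\wedge v,\Omega_k\rangle$. Since $\|\Omega\wedge v\|\le\|\Omega\|\|v\|$ for every multivector $\Omega$,
$$
\|e_k(t)-e_k(t')\|\le\|\Omega_k(t)-\Omega_k(t')\|+\|\Omega_{k-1}(t)-\Omega_{k-1}(t')\| .
$$
So the $e_k$ converge at the stated rate to orthonormal vectors $\varphi_k$.

For each $k$, the limit $\varphi_1\wedge\dots\wedge\varphi_k$ is an eigenvector of $\bigwedge^ke^T$ with eigenvalue $e^{\Sigma_k}$. Hence $e^T$ preserves $\operatorname{span}(\varphi_1,\dots,\varphi_k)$ and has determinant $e^{\Sigma_k}$ there. Its matrix in the basis $\varphi_1,\dots,\varphi_K$ is triangular and symmetric, so it is diagonal with entries $e^{\mu_k}$. Thus $T\varphi_k=\mu_k\varphi_k$. ∎

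## Appendix B. Deferred proofs

### B.1 Proof of Theorem 3.1

Lemma A.2 gives existence and uniqueness. Expanding (1) yields
$$
\mathcal E=2\sum_k\mu_k(\mu_k-m_k)+2\sum_k(\lambda_k-\mu_k)(\lambda_k-m_k).\tag{10}
$$
Now
$$
\dot Y\overset{(a)}=\dot B-2\sum_k\mu_k(M_{kk}-m_k)\overset{(b)}=\Delta+\dot B-2\sum_k\mu_k(\mu_k-m_k)\overset{(c)}\le\Delta-\mathcal E .\tag{11}
$$

- (a) follows from (8) and (9) with $w_{k\ell}=\lambda_\ell$.
- (b) is (7).
- (c) follows from (10). Under the gradient rule, the last term of (10) equals $-\dot B$. Under the analytic rule $B=0$, and $(\lambda_k-\mu_k)(\lambda_k-m_k)$ equals $0$ if $m_k\ge0$ and $\mu_km_k<0$ otherwise.

Since $Y(0)=G(0)$, integration gives (3) and its equality cases. ∎

### B.2 The finite-time rate

Put $A=R\operatorname{diag}(\lambda)R^\top$ and $y=\|A-D\|$. From $J=\|A\|^2-2\langle M,A\rangle$ and (7),
$$
J-J^\star=y^2-2\langle N,A-D\rangle+\Delta .\tag{12}
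$$

#### B.2.1 Two lemmas

The first lemma makes (11) a closed inequality for $Y$. The second converts a bound on $Y$ into a bound on $\mathcal E$.

**Lemma B.1 (Coercivity).** *If $y\le\mu_K/2$, then $Y\le2y^2/\mu_K$.*

*Proof.* We have $A\succeq D/2$, so every $\lambda_k$ is positive. Put $z_k=\lambda_kd_k^2$. Since $\sum_k\lambda_k=\operatorname{tr}A$, under either rule
$$
Y\le W+\sum_k\mu_kh(\lambda_k/\mu_k)=\sum_k(A_{kk}-z_k)+\sum_k\mu_kh(z_k/\mu_k).
$$
Let $a_k=(A_{jk})_{j>k}$, and let $A_{>k}$ be the block of $A$ with indices greater than $k$. Because $R$ is upper triangular,
$$
z_k=\min\{v^\top Av:\ v_k=1,\ v_j=0\text{ for }j<k\}=A_{kk}-a_k^\top A_{>k}^{-1}a_k .
$$
It follows that $z_k\ge\mu_k/2$ and $0\le A_{kk}-z_k\le2|a_k|^2/\mu_K$. As $|a_k|^2\le y^2/2\le\mu_K^2/8$, we also have $(A_{kk}-z_k)^2\le|a_k|^2/2$. The bound $h(x)\le(x-1)^2$ for $x\ge1/2$ gives
$$
\mu_kh(z_k/\mu_k)\le\frac{(z_k-\mu_k)^2}{\mu_K}\le\frac{2(A_{kk}-\mu_k)^2+|a_k|^2}{\mu_K}.
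$$
Therefore $\mu_KY\le\sum_k\bigl(2(A_{kk}-\mu_k)^2+3|a_k|^2\bigr)\le2y^2$. ∎

**Lemma B.2 (Error bound).** *If $\Delta\le2\mu_K^2$ and $Y\le\mu_K/2$, then $\mathcal E\le5\Delta+66\mu_1Y$.*

*Proof.* By (9), $\sum_k|s_k|^2\le1/2$, so $\|R\|_{\rm op}^2\le(1+2^{-1/2})^2\le3$. Under the analytic rule $\lambda_k\le\mu_1$. Under the gradient rule $h(\lambda_k/\mu_k)\le1/2<h(3)$, so $\lambda_k\le3\mu_k$. In both cases $\|A\|_{\rm op}\le9\mu_1$.

Let $n_k$ be the part of column $k$ of $M$ above the diagonal. Lemma A.3 gives $M\succeq0$ and $\sum_k|n_k|^2\le\Delta/2$. Hence
$$
\begin{aligned}
M_{kk}-m_k&=M_{kk}|s_k|^2-2d_k\langle s_k,n_k\rangle-s_k^\top Ms_k+\sum_{\ell<k}\lambda_\ell\langle r_\ell,s_k\rangle^2\\
&\le10\mu_1|s_k|^2+2|s_k||n_k|\le11\mu_1|s_k|^2+|n_k|^2/\mu_1 .
\end{aligned}
$$
Together with (9), this gives
$$
\sum_k\mu_k(M_{kk}-m_k)_+\le11\mu_1W+\Delta/2 .\tag{13}
$$

*Analytic rule.* By (10), (7) and (13),
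$$
\mathcal E\le\Delta+2\sum_k\mu_k(M_{kk}-m_k)\le2\Delta+22\mu_1W .
$$

*Gradient rule.* Rearranging (10) gives
$$
\mathcal E=2|\lambda-\mu|^2+\Delta-2\sum_k(\lambda_k-\mu_k)N_{kk}+2\sum_k\lambda_k(M_{kk}-m_k).
$$
The third term is at most $|\lambda-\mu|^2+\Delta$. The fourth is at most $66\mu_1W+3\Delta$, by (13) and $\lambda_k\le3\mu_k$. Finally, $h(x)\ge(x-1)^2/6$ on $(0,3]$, so $|\lambda-\mu|^2\le6\mu_1B$. Altogether $\mathcal E\le5\Delta+66\mu_1W+18\mu_1B$. ∎

#### B.2.2 Proof of Theorem 3.2

*Differential inequality.* By (6), $\Delta\le4G(t)/t\le\mu_K^2/32$ on $[t/4,\infty)$. On that interval, (11), (12) and Lemmas A.3 and B.1 give
$$
\dot Y\le-y^2+2y\sqrt\Delta\le-\frac{y^2}2+2\Delta\le-\frac{\mu_K}4\min\Bigl(Y,\frac{\mu_K}2\Bigr)+2\Delta .
$$

*Entry time.* Whenever $Y\ge\mu_K/2$ on this interval, $\dot Y\le-\mu_K^2/16$. By (3), $Y(t/4)\le G(t)\le\mu_K^2t/128$. Since $Y\ge0$, it is at most $\mu_K/2$ by time $t/2$, and it remains so afterwards.

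*Decay.* Grönwall's inequality on $[t/2,t]$, with $Y(t/2)\le G(t)$, gives
$$
Y(t)\le G(t)e^{-\mu_Kt/8}+8\Delta(t/2)/\mu_K .\tag{14}
$$
Lemma B.2 now yields the first bound in (4). The second follows from $\Delta(t/2)\le2G(t)/t$ and $e^{-\mu_Kt/8}\le3/(\mu_Kt)$. If $G$ is bounded, (6) and (14) give $Y(t)\to0$, which is part 1.

*Random start.* Take $\zeta_1,\dots,\zeta_K$ from Appendix A.1. We claim that $\det[\langle\zeta_i,\xi_j\rangle]_{i,j\le k}\ne0$ almost surely. Expansion along the last column writes this determinant as $\langle v,\xi_k\rangle$. Here $v$ is independent of $\xi_k$, and it is nonzero when the preceding minor is nonzero. Induction on $k$ proves the claim.

The vector $\zeta_1\wedge\dots\wedge\zeta_k$ lies in the spectral subspace of $\Sigma_k-T^{(k)}$ for $[0,K\epsilon]$. Hence $\nu_k([0,K\epsilon])>0$ for every $k$, and $\limsup_{t\to\infty}G(t)/t\le2\mu_1K\epsilon$. Letting $\epsilon\to0$ along a sequence proves part 2. Under (H), the choice $K\epsilon<\gamma$ and Lemma A.1 also give $p>0$ almost surely. ∎

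### B.3 Convergence of the individual states

Put $x_k=|s_k|^2$, and note that $\|q_k-e_k\|^2=2-2d_k\le2x_k$.

**Lemma B.3 (Decay of overlaps).** *Assume (H) and $p>0$, and fix $k$. Suppose that, for every $\ell<k$, we have $x_\ell\to0$ and $w_{k\ell}\ge\mu_\ell-\mu_k+g(t)-o(1)$, where $g$ is bounded. Then*
$$
\frac d{dt}\log d_k\ge(g-o(1))\,x_k-\sqrt{2x_k}\,\|N\| .\tag{15}
$$
*If also $x_k\to0$ and $g\ge g_0>0$, then $\|q_k-\varphi_k\|=O(e^{-\rho t})$ for every $\rho<\min(\gamma,g_0)$.*

*Proof.* The projections onto $r_k$ and onto the $k$-th coordinate axis are at Frobenius distance $\sqrt{2x_k}$. Writing $M=D+N$ therefore gives
$$
M_{kk}-r_k^\top Mr_k\ge-\sum_{\ell<k}(\mu_\ell-\mu_k)R_{\ell k}^2-\sqrt{2x_k}\,\|N\| .
$$
For $\ell<k$, the vector $r_\ell$ tends to the $\ell$-th coordinate vector. Thus $S_{\ell k}^2=\langle r_\ell,s_k\rangle^2=R_{\ell k}^2+o(1)x_k$. Substituting the lower bound on $w_{k\ell}$ and these two relations into (8) proves (15).

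For the last claim, use $\dot x_k=-2(1-x_k)\frac d{dt}\log d_k$. Lemma A.4 and Young's inequality give $\dot x_k\le-2\rho x_k+O(e^{-2\gamma t})$ for large $t$. Hence $x_k=O(e^{-2\rho t})$, and Lemma A.4 bounds $\|e_k-\varphi_k\|$. ∎

#### B.3.1 Proof of Theorem 3.3

*Sufficiency.* Under (i), $G$ is bounded, so Theorem 3.2 gives $\lambda\to\mu$ and $Y\to0$. By (9), every $x_k\to0$, and Lemma A.4 gives (ii). The first $k$ equations of the flow form a closed system, so Theorem 3.2 with $K$ replaced by $k$ gives (iii). The claim about random starts was proved in Appendix B.2.2.

*Rates.* Lemma A.4 gives the bound on $G'$. Since $w_{k\ell}=\lambda_\ell\to\mu_\ell$, Lemma B.3 applies with $g=\mu_k$ and gives the rate for $q_k$.

*Necessity.* Suppose $p_k=0$. By Lemma A.2, $\Pi_k\Phi_k(t)=0$ for all $t$. Under (ii), $\Phi_k(t)$ would tend to a unit vector in the range of $\Pi_k$, so (ii) fails.

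Moreover, $\nu_k$ is supported in $[\gamma,\infty)$. By (7), the eigenvalues $\omega_j\le\mu_j$ of the leading $k\times k$ block of $M$ satisfy $\sum_{j\le k}(\mu_j-\omega_j)\ge\gamma$. Then (5) gives
$$
J_k-J_k^\star\ge\sum_{j\le k}\bigl(\mu_j^2-(\omega_j)_+^2\bigr)\ge\mu_k\sum_{j\le k}\min(\mu_j-\omega_j,\mu_j)\ge\mu_k\min(\gamma,\mu_k),
$$
so (iii) fails as well. ∎

#### B.3.2 Proof of Theorem 3.4

Existence, uniqueness and the implication from (ii) to (i) follow from Lemma A.2 as above. Assume (i). We show by induction that $x_k\to0$, $\lambda_k\to\mu_k$ and $u_k\to1$. For $k=1$ we have $x_1=0$, $u_1=1$ and $\lambda_1=M_{11}\to\mu_1$.

Suppose the claim holds below $k$. Since $N\to0$,
$$
\lambda_k=r_k^\top Dr_k-\sum_{\ell<k}\mu_\ell R_{\ell k}^2+o(1)=\mu_k(1-x_k)+o(1).
$$
For large $t$ we have $c\sigma_ku_\ell\ge0$, so $w_{k\ell}\ge\mu_\ell-\mu_k+\mu_kx_k+b-o(1)$. Lemma B.3 with $g=\mu_kx_k+b$ gives
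$$
\frac d{dt}\log d_k\ge\mu_kx_k^2-o(1).
$$
Fix $\epsilon\in(0,1)$. For large $t$, the quantity $\log d_k$ grows at rate at least $\mu_k\epsilon^2/2$ whenever $x_k\ge\epsilon$. It is finite and nonpositive, so $x_k$ enters $[0,\epsilon]$ and stays there. Thus $x_k\to0$, whence $\lambda_k\to\mu_k$ and $u_k\to1$.

Lemma A.4 now gives (ii). For $b>0$, Lemma B.3 with $g_0=b$ gives the rate. ∎

### B.4 Proof of Theorem 3.5

*A discrete variational bound.* Consider one step, and work on $\mathcal V=\operatorname{span}(q_1,\dots,q_K)$. Let $\widehat T$ be the compression of $e^{2\eta T}$ to $\mathcal V$. By the min–max principle, its $j$-th largest eigenvalue is at most $e^{2\eta\mu_j}$.

Put $F_0=I$ and $F_k=F_{k-1}e^{-\eta\lambda_kP_k}$. Whether $\lambda_k$ is zero or positive,
$$
\operatorname{tr}(F_k^\top\widehat TF_k)-\operatorname{tr}(F_{k-1}^\top\widehat TF_{k-1})=(e^{-2\eta\lambda_k}-1)\|v_k\|^2=1-e^{2\eta\lambda_k}.
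$$
The matrix $X=F_KF_K^\top$ has eigenvalues $0<\theta_1\le\dots\le\theta_K\le1$, and $\log\det X=-2\eta\sum_k\lambda_k$. Therefore
$$
\begin{aligned}
2\eta^2\sum_k\chi(\lambda_k)&\overset{(a)}=\operatorname{tr}\bigl(\widehat T(I-X)\bigr)+\log\det X\\
&\overset{(b)}\le\sum_j\bigl(e^{2\eta\mu_j}(1-\theta_j)+\log\theta_j\bigr)\overset{(c)}\le2\eta^2\sum_j\chi(\mu_j).
\end{aligned}
$$

- (a) sums the trace increments.
- (b) is von Neumann's trace inequality for the positive semidefinite matrices $\widehat T$ and $I-X$.
- (c) maximizes each summand, at $\theta_j=e^{-2\eta\mu_j}$.

This proves $\mathcal E_\eta\ge|\lambda-\mu|^2$.

*Summation.* Since $\chi''\ge2$ on $[0,\infty)$,
$$
\mathcal E_\eta\le\sum_k\chi'(\mu_k)(\mu_k-\lambda_k)=2\sum_k\beta_k^\eta\sum_{j\le k}(\mu_j-\lambda_j).
$$
We have $F_{k-1}q_k\in q_k+\operatorname{span}(q_1,\dots,q_{k-1})$. One step thus maps $\Phi_k$ to $e^{\eta T^{(k)}}\Phi_k/\prod_{j\le k}\|v_j\|$. Using $\|v_j\|\le e^{\eta\lambda_j}$, after $n$ steps we get
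$$
1\ge\|\Phi_k\|^2\ge Z_k(n\eta)\exp\Bigl(2\eta\sum_{i<n}\sum_{j\le k}\bigl(\mu_j-\lambda_j(i)\bigr)\Bigr).
$$
Taking logarithms and summing with weights $\beta_k^\eta$ gives the first bound. The second follows from $Z_k\ge p$ and $\sum_k\beta_k^\eta=\chi'(\mu_1)/2$.

*Basin.* The formula for the step shows that $\Pi_k\Phi_k=0$ is preserved, so (ii) implies (i).

Conversely, under (i) the summed bound gives $\lambda\to\mu$. The Gram–Schmidt frame of the $n$-th iterate is $E(n\eta)$, which converges by Lemma A.4. Write the iterate as $ER$, with diagonal entries $d_k>0$. Suppose inductively that $q_\ell\to\varphi_\ell$ for all $\ell<k$. Since $e^{\eta T}$ is bounded,
$$
v_k=\sum_{\ell<k}R_{\ell k}\varphi_\ell+e^{\eta\mu_k}d_k\varphi_k+o(1),\qquad\|v_k\|^2=1+(e^{2\eta\mu_k}-1)d_k^2+o(1).
$$
As $\lambda_k\to\mu_k>0$, we also have $\|v_k\|^2\to e^{2\eta\mu_k}$. Hence $d_k\to1$ and $q_k\to\varphi_k$, which proves (ii). ∎
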